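# Circuit lower bounds from black-box quantum learning: a tight half-exponential algebrization barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arunachalam, Grilo, Gur, Oliveira and Sundaram (FOCS 2021) proved that non-trivial quantum learning of polynomial-size circuits implies that $\mathsf{BQE}$ has no circuits of size $n^k$, for any fixed $k$. We determine how much more a faster learner can give, for algebrizing proofs that use the learner as a black box. If size-$s$ circuits are learnable in time $\mathrm{poly}(t(s))$, the answer is, up to polynomial changes of parameters, the size $h$ for which $t(h(h(n)))=2^n$. In particular, polynomial-time learning gives half-exponential lower bounds, and such proofs cannot give more.

Our main result is the impossibility half. We construct an oracle $A$, a multiquadratic extension $\widetilde A$, and a unitary oracle $Q$ such that $A$-circuits are learnable using $Q$, while promise-$\mathsf{BQE}^{\widetilde A,Q}$ has $A$-circuits of size just above the threshold on all large input lengths. The oracle $Q$ has no low-degree extension, but it preserves the inclusion $\mathsf{BQP}\subseteq\mathsf{PP}$. For learners running in time $2^{n^{o(1)}}$ we dispense with $Q$, and show that algebrizing proofs yield no super-polynomial size bound fixed in advance. The proofs combine a fixed-point construction of the learner with a lemma that plants a truth table in a low-degree oracle while preserving rare events defined by quantum algorithms.

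## 1 Introduction

An efficient algorithm for a class of circuits can often be turned into a lower bound against that class. For learning algorithms this was discovered by Fortnow and Klivans [FK09], and Oliveira and Santhanam [OS17] showed that a slight saving over brute force is enough. Arunachalam, Grilo, Gur, Oliveira and Sundaram [AGG+21] established the quantum version: if polynomial-size circuits have non-trivial quantum learners, then $\mathsf{BQE}=\mathsf{BQTIME}[2^{O(n)}]$ has no circuits of size $n^k$, for any fixed $k$.

One would expect much faster learners to give much stronger lower bounds. The authors of [AGG+21] point out, however, that their win-win argument becomes lossy beyond quasi-polynomial sizes (see the end of their Section 3.3). Losses of this kind have long been associated with *half-exponential* functions, those with $h(h(n))\approx 2^n$ [MVW99]. They are not always inherent. Iterated win-win arguments [CLO+23] have recently removed them in several settings and produced near-maximum circuit lower bounds [CHR24, RW26]. This raises the following question:

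> *How large a circuit lower bound can be extracted from a quantum learning algorithm?*

The proof in [AGG+21] has two relevant features. Its non-relativizing ingredient is the language of Trevisan and Vadhan [TV07], which is obtained by arithmetizing a classical computation. The learner is only run as a subroutine. It has no random string that could be fixed to make it deterministic, a difficulty that [AGG+21] isolate in their model of *inherently probabilistic circuits*. We answer the question for proofs with these two features.

**Main result (informal).** *Suppose that size-$s$ circuits are learnable in quantum time $\mathrm{poly}(t(s))$. Algebrizing proofs that use the learner as a black box give size-$h$ lower bounds for $\mathsf{BQE}$ when $t(h(h(n)))\ll 2^n$, and cannot give them when $t(h(h(n)))\gg 2^n$.*

### 1.1 Main results

We first describe the class of proofs and the learning model.

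**Worlds.** Following Aaronson and Wigderson [AW09], classical circuits may query an oracle $A$, and algorithms may query a low-degree extension $\widetilde A$ of it over finite fields. To model a black-box learner, we give quantum algorithms one more gate. It is specified by a function $q\colon\{0,1\}^*\to[0,1]$, and it is the controlled rotation with
$$Q\,|z\rangle|0\rangle=|z\rangle\Big(\sqrt{1-q(z)}\,|0\rangle+\sqrt{q(z)}\,|1\rangle\Big).$$
Thus $Q$ is an inherently probabilistic circuit that can also be run in superposition and in reverse. We call $(A,\widetilde A,Q)$ a *world*. By a black-box algebrizing proof we mean one that is valid in every world.

**Learning.** We say that $A$-circuits are *$t$-learnable* if there is a quantum algorithm that, given $s$ and membership queries to an $A$-circuit of size at most $s$ on at most $s$ variables, runs in time $\mathrm{poly}(t(s))$ and with probability at least $2/3$ outputs a hypothesis of error at most $1/s$ under the uniform distribution. As in [AGG+21], the hypothesis may be a quantum circuit. We say *strongly $t$-learnable* if the same guarantee holds under every distribution, using only classical random examples.

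Throughout, a *time bound* is a non-decreasing function $t(s)\ge s$ computable in time $\mathrm{poly}(t(s))$. A *size bound* is a strictly increasing super-polynomial function $h$, computable in time $\mathrm{poly}(h(n))$, with $h(n)\le 2^n$ and $h(n+1)\le h(n)^2$ for large $n$.

**Theorem 1 (The barrier).** *Let $t$ be a time bound and $h$ a size bound such that*
$$t\big(h(\lfloor h(n)^{1/8}\rfloor)\big)=2^{\omega(n)}.$$
*There is a world $(A,\widetilde A,Q)$, with $\widetilde A$ multiquadratic, in which the following hold.*

1. *$A$-circuits are strongly $t$-learnable.*
2. *Every problem in promise-$\mathsf{BQE}^{\widetilde A,Q}$ has $A$-circuits of size $h(n)$ for all large $n$.*
3. *There is a language $\mathsf{Key}\in\mathsf{UP}^A\cap\mathsf{coUP}^A$ such that, for $|z|\le \ell$, the number $q(z)$ can be computed to within $1/\ell$ in time $\mathrm{poly}(\ell)$ with oracles $A$ and $\mathsf{Key}$. In particular, $\mathsf{BQP}^{A,Q}\subseteq \mathsf{PP}^A\subseteq\mathsf{PSPACE}^A$.*

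Item 2 concerns promise problems and all large lengths. It therefore applies however a proof combines different input lengths, and even if the hard language uses a constant number of advice bits. By Item 3, it also applies to proofs that simulate the learner in $\mathsf{PP}$ or $\mathsf{PSPACE}$ and arithmetize the simulation. It does not cover proofs that exploit the gate-by-gate structure of the learner in other ways.

Known techniques come within polynomial changes of this threshold.

**Theorem 2 (The matching lower bound).** *There is a universal constant $c$ for which the following holds. Let $t$ be a time bound and $h$ a size bound such that*
$$t\big(h(h(n)^{c})\big)=2^{O(n)}.$$
*In every world in which $A$-circuits are $t$-learnable, $\mathsf{BQE}^{\widetilde A,Q}\not\subseteq\mathsf{SIZE}^A[h]$.*

For polynomial-time learners, that is, $t(s)=s$, the two theorems meet at half-exponential size. For example, Theorem 2 gives every quasi-polynomial lower bound, while Theorem 1 excludes size $2^{n^{\varepsilon}}$, and even size $2^{2^{(\log n)^\varepsilon}}$, for every $\varepsilon\in(0,1)$.

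For slower learners the barrier holds with a classical oracle alone, and no black-box restriction is needed.

**Theorem 3 (A barrier without $Q$).** *Let $t$ be a time bound and $h$ a size bound with $t(h(n))=2^{\omega(n)}$. There are an oracle $A$ and a multiquadratic extension $\widetilde A$ such that $A$-circuits are strongly $t$-learnable by a classical algorithm whose hypotheses are $A$-circuits, and every problem in promise-$\mathsf{BQE}^{\widetilde A}$ has $A$-circuits of size $h(n)$ for all large $n$.*

Given any size bound $h$, take $t(s)=\max\{s,2^{j^2}\}$, where $j$ is largest with $h(j)\le s$. Then $t(s)=2^{s^{o(1)}}$, so polynomial-size circuits are learnable in time $2^{n^{o(1)}}$. This is well within the hypothesis of [AGG+21]. Hence an algebrizing proof cannot raise the size $n^k$ in their conclusion to any size bound $h$ fixed in advance.

### 1.2 Techniques

The usual way to give a class small oracle circuits is to store its truth tables in the oracle behind a secret prefix $r$ [Wil85]. A circuit has $r$ hardwired, while a machine running in time $2^{O(n)}$ cannot find it. We face two obstacles.

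#### 1.2.1 The learner reveals which tables are easy

A machine need not find $r$ to notice that a table has been stored. It can run the learner on the table that it is about to output, and output something else if the learner succeeds.

We therefore make the learner succeed on a list of *decoys* as well, which are possible future contents of the oracle. The decoys change the behaviour of the machines, and hence change which decoys are needed. To resolve this circularity we let $Q$ answer according to a random list of $R$ decoys drawn from a distribution $\sigma$. Since $Q$ is inherently probabilistic, the queries of every machine depend continuously on $\sigma$. Brouwer's theorem gives a $\sigma$ for which *any* further entry affects at most a $1/R$ fraction of the queries. The true oracle can then be appended to the list unnoticed, and the learner pays only $\log R$ for the decoys.

The machines of length $n$ can also see decoys added later for longer inputs. We make the successive lists geometrically shorter, so that each list hides everything that follows it.

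#### 1.2.2 The extension changes almost everywhere

Storing a table changes $\widetilde A$ at most points of a large field. Following [AW09], we add a random polynomial that vanishes on the Boolean cube. Ordinary indistinguishability is not enough, because the table and the decoys are only correct for a tiny fraction of these polynomials. We need to preserve an event of probability $2^{-K}$, with $K$ larger than the running time of the machines.

We represent the event by a low-degree superposition over oracles. A diagonal unitary in the Fourier basis moves this state to the oracles that contain the table. A rank argument shows that, for a random prefix, this unitary almost commutes with a quantum query. The prefix needs only $O(\log K)$ bits, apart from terms depending on the complexity of the event.

#### 1.2.3 Overview of the proof of Theorem 1

Stage $n$ chooses decoys for the machines of length $n$, and then stores their answers at length $h(n)$. Let $k$ satisfy $t(h(k))\approx2^{n}$. These machines can only run the learner on circuits that see the tables of lengths up to $k$. The decoys consequently take $2^{\mathrm{poly}(k)}$ bits to describe, and committing to them leaves an event with $K=2^{\mathrm{poly}(k)}$. The prefix then needs $\mathrm{poly}(k)$ bits, and it must fit in a circuit of size $h(n)$. The condition $h(n)\ge\mathrm{poly}(k)$ is the hypothesis of Theorem 1.

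### 1.3 Directions and open problems

Our fixed-point argument uses the continuity of $Q$. A classical oracle with a low-degree extension has no such continuity, and Theorems 2 and 3 leave a gap.

**Question 1.** *Does Theorem 1 hold for a quantum learner that queries only $A$?*

In our worlds the concepts have $A$-gates but no $\widetilde A$-gates, as is usual for circuit classes in [AW09].

**Question 2.** *Does the barrier hold under affine relativization [AB18], where the extension is multilinear and circuits may query it?*

### 1.4 Related work

For deterministic exact learners, Klivans, Kothari and Oliveira [KKO13] obtain lower bounds by direct diagonalization, with no win-win loss. The connections for randomized and quantum learners in [FK09, KKO13, OS17, AGG+21] go through self-reducible complete problems. Chia, Liang and Song [CLS24] give a version for learning quantum states, and [GNO26] is a recent survey. Theorem 2 follows this line of work and the bootstrapping of [IW01, TV07]. We include it to establish tightness and claim no new technique for it.

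Aaronson and Wigderson [AW09] constructed a multiquadratic extension relative to which $\mathsf{BPEXP}$ has polynomial-size circuits. The closest work to ours is that of Chen, Hu and Ren [CHR25]. Using multilinear extensions, they obtain linear-size circuits for $\mathsf{BPE}$, and half-exponential circuits for a "robust" subclass of $\mathsf{MA_E}$. These results concern classical machines and involve no learner. To our knowledge, no algebrization barrier was previously known for deriving lower bounds from learning.

Uniformly random multiquadratic extensions were recently used to prove a quantum search lower bound [QS26]. Our planting lemma uses the same distribution, but it must preserve events of very small probability. Lemma 4.2 is a dual form of the adversary argument of [AW09], and working with the Fourier expansion of a superposition of oracles follows Zhandry [Zha19]. Probabilistic oracles that escape diagonalization through a fixed point appear as the reflective oracles of Fallenstein, Taylor and Christiano [FTC15]. The map in Lemma 4.1 is adapted from Nash [Nas51].

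**Organization.** Section 2 fixes the model. Section 3 proves Theorem 2. Section 4 develops the two tools described above, and Section 5 uses them to prove Theorem 1. Theorem 3 is proved in Appendix A.

## 2 Preliminaries

### 2.1 Oracles and circuits

A polynomial is *multiquadratic* if it has degree at most 2 in each variable. An *extension* of $A\colon\{0,1\}^*\to\{0,1\}$ is a sequence of multiquadratic integer polynomials $\widetilde A_m$, where $\widetilde A_m$ agrees with $A$ on $\{0,1\}^m$. Evaluating these polynomials over finite fields gives an extension in the sense of [AW09].

An *$A$-circuit* is a Boolean circuit with constants and $A$-gates. Its size is its number of wires, so a circuit of size $s$ only queries strings of length at most $s$. There are $2^{O(s\log s)}$ such circuits on at most $s$ variables. The class $\mathsf{SIZE}^A[h]$ consists of the languages with $A$-circuits of size at most $h(n)$ for all large $n$.

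Quantum circuits use Hadamard and Toffoli gates, the following two oracle gates, and their inverses.

- An $\widetilde A$-gate acts on a register holding a finite field $\mathbb F$, a point $x\in\mathbb F^m$ and an element $y\in\mathbb F$. It adds $\widetilde A_m(x)$ to $y$. The field is given by a prime and an irreducible polynomial.
- A $Q$-gate acts on a string $z$ and a qubit. It rotates the qubit by the angle $\arcsin\sqrt{q(z)}$.

Both gates act as the identity on ill-formed inputs, so controlled versions are available. Size again counts wires, and a circuit of size $T$ makes at most $T$ queries, each of length at most $T$. The class $\mathsf{BQE}^{\widetilde A,Q}$ and its promise version are defined by uniform families of size $2^{O(n)}$ with error at most $1/3$. The error of a quantum hypothesis is taken over both the input and the measurement.

### 2.2 Useful results

The first lemma follows from Hoeffding's inequality and a union bound.

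**Lemma 2.1 (Sampling).** *Let $g_1,\dots,g_N$ be $[0,1]$-valued functions of a random variable. Except with probability $2Ne^{-2J\eta^2}$, their averages over $J$ independent samples are all within $\eta$ of their expectations.*

**Lemma 2.2 (Occam's razor [BEHW87]).** *Let $s$ be large, and let $H$ be a class of at most $e^{s^2}$ Boolean functions containing $f$. Under any distribution, any rule that selects a member of $H$ consistent with $s^6$ random examples of $f$ has expected error at most $s^{-2}$.*

*Proof.* Some member with error above $s^{-3}$ is consistent with probability at most $e^{s^2-s^3}$. ∎

Consider $N$ quantum circuits of size at most $T$, with fixed inputs and a fixed algebraic oracle. Their *query distribution* $\pi$ is sampled as follows. Choose a circuit and an index $i\in[T]$ uniformly, run the circuit until just before its $i$-th $Q$-gate, and measure $z$. The outcome is $\bot$ if there is no such gate or its input is ill-formed. Functions of $z$ are taken to vanish at $\bot$.

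**Lemma 2.3 (Hybrid argument [BBBV97]).** *Let $\pi$ be the query distribution under $q$. Replacing $q$ by $q'$ changes each acceptance probability, and changes $\pi$ in total variation, by at most*
$$T\sqrt{2N\cdot\mathbb E_{z\sim\pi}|q(z)-q'(z)|}.$$

*Proof.* Since $(\sqrt a-\sqrt b)^2\le|a-b|$, the two rotations at $z$ differ in norm by at most $\sqrt{2|q(z)-q'(z)|}$. Fix a circuit, and let $e_i$ be the expectation of $|q-q'|$ at its $i$-th query under $q$. Changing the gates one at a time, last gate first, moves its state at any given time by at most $\sum_i\sqrt{2e_i}\le\sqrt{2T\sum_ie_i}$. Finally, $\sum_ie_i\le NT\cdot\mathbb E_\pi|q-q'|$. ∎

## 3 Lower bounds from learning algorithms up to the threshold

*Proof of Theorem 2.* Suppose that $\mathsf{BQE}^{\widetilde A,Q}\subseteq\mathsf{SIZE}^A[h]$. Let $n$ be large and put $s=h(n)$. Since $h$ is super-polynomial and $h(s)=2^{O(n)}$, we have $s=2^{o(n)}$.

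**A hard function.** Describe the $A$-circuits of size at most $s$ on $n$ inputs by strings of $b=s^2$ bits. Let $x_1,\dots,x_{b+1}$ be the first strings of $\{0,1\}^n$. For $a\in\{0,1\}^{\le b+1}$, let $N(a)$ count the descriptions of circuits whose values on $x_1,\dots,x_{|a|}$ spell $a$.

Start with the empty string $a$, and repeatedly append 0 if $N(a0)\le N(a1)$ and 1 otherwise. After $b+1$ steps, $N(a)=0$. So the function $g_n$ that maps each $x_i$ to $a_i$ and all other strings to 0 has no $A$-circuit of size $s$. We reach a contradiction by computing the counts $N(a)$ in quantum time $2^{O(n)}$.

**Arithmetization.** There is a uniform $A$-circuit of size $\mathrm{poly}(s)$ that takes a fixed-length encoding of $a$ and a description, and checks whether the description is counted by $N(a)$. Introduce variables $w_1,\dots,w_m$ for its inputs and gates, with the encoding of $a$ first. For a gate $v$, let $G_v(w)$ be the arithmetization of the operation computed at $v$, using $\widetilde A$ at oracle gates. As in [LFKN92], put
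$$P(w)=w_{\rm out}\prod_v\big(w_vG_v(w)+(1-w_v)(1-G_v(w))\big),$$
$$P_j(w_1,\dots,w_j)=\sum_{w_{j+1},\dots,w_m\in\{0,1\}}P(w).$$
Each $N(a)$ is a value of some $P_j$. Moreover, $P_j(w)=P_{j+1}(w,0)+P_{j+1}(w,1)$, and $P_m$ can be evaluated efficiently using $\widetilde A$. Let $\Delta=\mathrm{poly}(s)$ bound both $m$ and $\deg P$.

Consider the language that maps $(n,p,j,i,w)$ to the $i$-th bit of $P_j(w)\bmod p$. Here $p\in(2^\Delta,2^{\Delta+1})$ is prime, the coordinates of $w$ are $3\Delta$-bit integers, and the input is padded to length $s^c$. We choose $c$ so that the input fits and $s^c\ge\Delta^3$. Direct summation puts this language in $\mathsf E^{\widetilde A}$. By our supposition, each bit of $P_j\bmod p$, as a function of $w$, has an $A$-circuit of size $S=h(s^c)$.

**Learning the layers.** Choose such a prime $p$ at random. For $j=m,m-1,\dots$ we build a quantum circuit that computes $P_j\bmod p$ on every input with error at most $2^{-t(S)}$.

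Given the circuit for $P_{j+1}$, we can answer quantum membership queries to each bit of $P_j$ with exponentially small error, by computing, copying and uncomputing. For each bit, run the learner $S$ times, estimate the errors of the hypotheses to within $1/S$, and keep the best. Except with probability $2^{-\Omega(S)}$, it has error at most $3/S$.

To compute $P_j(w)$ from these hypotheses, choose $y\in\mathbb F_p^j$ at random. Evaluate the hypotheses at random integer representatives of $w+\lambda y$, for $\lambda=1,\dots,\Delta+1$, and interpolate. Each evaluation point is within $m2^{-\Delta}$ of uniform, so the error probability is at most
$$(\Delta+1)^2\,(3/S+m2^{-\Delta})<1/3.$$
A majority vote gives the required circuit. Its size is a fixed polynomial in $t(S)$, because it does not contain the circuit for $P_{j+1}$.

The whole procedure takes time $\mathrm{poly}(t(S))=2^{O(n)}$. Since $N(a)\le2^b<p$, it finds the counts exactly, whichever prime was chosen. Thus $(g_n)$ defines a language in $\mathsf{BQE}^{\widetilde A,Q}\setminus\mathsf{SIZE}^A[h]$, a contradiction. ∎

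## 4 Technical tools

### 4.1 Decoys from a fixed point

Let $Z$ be a finite set. For each $k$ in a finite index set, let $\mathcal S_k$ be a finite non-empty set, each member of which *covers* some subset of $Z$, and let $R_k$ be a positive integer. Given a tuple $\sigma=(\sigma_k)$ of distributions on the sets $\mathcal S_k$, let $\mu_k(z)$ be the probability that none of $R_k$ independent samples from $\sigma_k$ covers $z$.

**Lemma 4.1 (Decoy lemma).** *For every continuous map $\sigma\mapsto\pi_\sigma$ into the distributions on $Z$, there is a $\sigma$ such that*
$$\mathbb E_{z\sim\pi_\sigma}\big[\mu_k(z)\cdot\mathbf 1[\tau\text{ covers }z]\big]\le 1/R_k\qquad\text{for all }k\text{ and all }\tau\in\mathcal S_k.$$

*Proof.* Write $g_k(\sigma,\tau)$ for the left-hand side, and let $c_k(z)$ be the probability that one sample from $\sigma_k$ covers $z$. For every $\sigma$,
$$\mathbb E_{\tau\sim\sigma_k}\,g_k(\sigma,\tau)=\mathbb E_{z\sim\pi_\sigma}\big[(1-c_k(z))^{R_k}c_k(z)\big]\le1/R_k.\tag{1}$$
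Let $e_k(\tau)=\max\{0,\,g_k(\sigma,\tau)-1/R_k\}$ and $E_k=\sum_\tau e_k(\tau)$. The map that replaces each $\sigma_k$ by $(\sigma_k+e_k)/(1+E_k)$ is a continuous self-map of a product of simplices. By Brouwer's theorem it has a fixed point, at which $E_k\sigma_k=e_k$.

If $E_k>0$, then $\sigma_k$ is supported on members with $g_k(\sigma,\tau)>1/R_k$, contrary to (1). Hence every $E_k$ is zero. ∎

### 4.2 Planting a table in a low-degree oracle

A *mask* is a multiquadratic polynomial that vanishes on the Boolean cube. We first show that a short combination of queries that ignores masks can only depend on a few Boolean points.

**Lemma 4.2.** *Let $\lambda(P)=\sum_{j=1}^d\mathrm{Tr}_{\mathbb F_j/\mathbb F_p}(\alpha_jP(x_j))$ be a functional on the $m$-variate multiquadratic polynomials over $\mathbb F_p$, where $\alpha_j\in\mathbb F_j$, $x_j\in\mathbb F_j^m$ and $[\mathbb F_j:\mathbb F_p]\le B$. If $\lambda$ vanishes on all masks, then $\lambda(P)=\sum_{w\in\{0,1\}^m}a_wP(w)$ with at most $dB$ non-zero coefficients $a_w$.*

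*Proof.* Let $\delta_w$ be the multilinear indicator of $w\in\{0,1\}^m$. Since $P-\sum_wP(w)\delta_w$ is a mask, the formula holds with $a_w=\lambda(\delta_w)$. In particular, the matrix $(\lambda(\delta_w\delta_{w'}))_{w,w'}$ is diagonal, with entries $a_w$.

On the other hand, $P$ has coefficients in $\mathbb F_p$, so
$$\mathrm{Tr}(\alpha_jP(x_j))=\sum_{0\le i<[\mathbb F_j:\mathbb F_p]}\alpha_j^{p^i}P\big(x_j^{p^i}\big),$$
with powers taken coordinatewise. Hence $\lambda$ is a combination of at most $dB$ evaluations over the algebraic closure. Each contributes a matrix of rank at most one, so the diagonal matrix has rank at most $dB$. ∎

Fix an integer $B\ge10^4$. Let $G$ be the finite additive group of families $Y=(Y_{m,p})$, indexed by $m\le B$ and primes $p\le2^B$, where $Y_{m,p}$ is an $m$-variate multiquadratic polynomial over $\mathbb F_p$. Any $Y\in G$ can take the place of $\widetilde A$ in queries of length at most $B$.

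**Definition 4.3.** An *experiment* is a quantum algorithm with a classical outcome that makes at most $B$ queries of length at most $B$ to $Y$. Its other operations are arbitrary but independent of $Y$. A *$B$-system* consists of at most $B$ experiments and at most $2^B$ constraints. Each constraint has the form $\mathbb E[g]\le\theta$, where $g$ is a $[0,1]$-valued function of the outcome of one experiment. We write $\mathrm{viol}(Y)$ for the maximum of $\mathbb E[g]-\theta$ over the constraints.

Fix a set $I\subseteq[B]$ of lengths. Let $M\le G$ consist of the families whose components are masks at the lengths in $I$ and zero elsewhere.

Let $m\in I$, $\rho\le m$ and $f\colon\{0,1\}^{m-\rho}\to\{0,1\}$. For $r\in\{0,1\}^\rho$, let $f_r$ be the multilinear polynomial that equals $f(y)$ at each Boolean point $(r,y)$ and vanishes on the rest of the cube. We also regard $f_r$ as the element of $G$ whose components at length $m$ are its reductions, and whose other components are zero.

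**Lemma 4.4 (Planting lemma).** *Let $Y_0\in G$, and let $K$ be a positive integer with $2^\rho\ge K^3B^{20}$. Suppose that a $B$-system satisfies*
$$\Pr_{X\sim M}[\mathrm{viol}(Y_0+X)\le0]\ge2^{-K}.$$
*Then for every $f$ there is an $r$ such that*
$$\Pr_{X\sim M}[\mathrm{viol}(Y_0+X+f_r)\le1/B]\ge2^{-KB^8}.$$

*Proof.* The proof has four steps.

**Step 1: two tests.** Put $\beta=2^{-K-10}$ and $D=KB^6$. Run each experiment $8B^2(B+K+11)$ times. This uses at most $D$ queries, and by Lemma 2.1 it estimates $\mathrm{viol}$ to within $1/(4B)$, except with probability $\beta$.

The first test accepts if the estimate is at most $1/(4B)$. The second accepts if it is at most $3/(4B)$. Their acceptance probabilities $p_1,p_2$ satisfy:

- $p_1\ge1-\beta$ if $\mathrm{viol}\le0$, and $p_1\le\beta$ if $\mathrm{viol}>1/(2B)$;
- $p_2\ge1-\beta$ if $\mathrm{viol}\le1/(2B)$, and $p_2\le\beta$ if $\mathrm{viol}>1/B$.

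**Step 2: a low-degree state.** After a Fourier transform on the answer register, a query multiplies each basis state $|e\rangle$ by $\gamma_e(Y)$, where $\gamma_e$ is a character of $G$ of the form
$$Y\mapsto\exp\big(2\pi i\,\mathrm{Tr}(\alpha Y_{m',p}(x))/p\big).$$
Let $\Gamma$ be the set of these characters. It contains the trivial character, is closed under conjugation, and has size at most $4^B$. Write $\Gamma^d$ for the set of products of $d$ members of $\Gamma$.

Say that a function on $M$ has *degree at most $d$* if its Fourier expansion uses only restrictions of members of $\Gamma^d$. Norms are taken with respect to the uniform measure on $M$. Let $\psi(X)$ be $p_1(Y_0+X)$, scaled to have norm one. It has degree at most $2D$.

Before scaling, the squared norm is at least $2^{-K-1}$. So $|\psi|^2$ puts mass at most $\beta^22^{K+1}\le\beta$ on the set where $\mathrm{viol}(Y_0+X)>1/(2B)$.

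Let $\mathcal H$ be the workspace of the second test, with measurements deferred, and let $\Pi$ be its accepting projector. Let $U$ and $U_r$ be the unitaries on $L^2(M)\otimes\mathcal H$ that run this test with oracle $Y_0+X$ and $Y_0+X+f_r$, respectively. Identifying $\psi$ with $\psi\otimes|0\rangle$, we have
$$\|\Pi U\psi\|\ge1-\beta\ge0.99.\tag{2}$$

**Step 3: moving the state.** For each character $\xi$ of $M$ of finite degree, fix a shortest product $\hat\xi$ of members of $\Gamma$ that restricts to $\xi$. Note that $\hat\xi$ is a character of all of $G$. Define a unitary $\Phi_r$ on $L^2(M)$ by
$$\Phi_r\,\xi=\hat\xi(f_r)\,\xi,$$
leaving any other characters fixed. It preserves degree, and it commutes with every operator on $\mathcal H$.

Let $O$ and $O_r$ be a query of $U$ and the corresponding query of $U_r$. We absorb the phases $\gamma_e(Y_0)$ into the operations on $\mathcal H$. Both $\Phi_rO$ and $O_r\Phi_r$ send $\xi\otimes|e\rangle$ to a unit multiple of $\xi'\otimes|e\rangle$, where $\xi'=\xi\cdot\gamma_e|_M$. The ratio of the two multiples is $\kappa(f_r)$, where
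$$\kappa=\hat\xi\cdot\gamma_e\cdot\overline{\hat{\xi'}}.$$
This character is trivial on $M$. If $\xi$ has degree less than $3D$, then $\kappa\in\Gamma^{6D}$.

Apply Lemma 4.2 to the component of $\kappa$ at length $m$, for each prime separately. This gives at most $6DB$ Boolean points in total, and $\kappa(f_r)=1$ unless $r$ is a prefix of one of them. The map $(\xi,e)\mapsto(\xi',e)$ is injective. Hence every unit vector $\phi$ of degree less than $3D$ satisfies
$$\mathbb E_r\|(\Phi_rO-O_r\Phi_r)\phi\|^2\le24DB\cdot2^{-\rho}.$$

In the run of $U$ on $\psi$, the state before each query has degree less than $3D$ and does not depend on $r$. Telescoping over the queries gives
$$\mathbb E_r\|\Phi_rU\psi-U_r\Phi_r\psi\|\le D\sqrt{24DB\cdot2^{-\rho}}\le\sqrt{24/B}\le0.05.$$
Fix an $r$ for which this distance is at most $0.05$. By (2), $\|\Pi U_r\Phi_r\psi\|\ge0.94$.

**Step 4: back to the uniform measure.** Put $\psi'=\Phi_r\psi$. We have shown that
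$$\mathbb E_X\big[|\psi'(X)|^2\,p_2(Y_0+X+f_r)\big]\ge0.88.$$
Thus $|\psi'|^2$ puts mass at least $0.88-\beta\ge1/2$ on the set where $\mathrm{viol}(Y_0+X+f_r)\le1/B$.

The function $\psi'$ has norm one and at most $|\Gamma|^{2D}\le2^{4BD}$ non-zero Fourier coefficients. By Cauchy–Schwarz, $|\psi'(X)|^2\le2^{4BD}$ everywhere. So the set has measure at least $2^{-4BD-1}\ge2^{-KB^8}$. ∎

## 5 A world with fast learners and small circuits

In this section we prove Theorem 1.

### 5.1 Parameters and definitions

Let $n_0$ be a sufficiently large constant. For $n\ge n_0$, put
$$k_n=\lfloor h(n)^{1/8}\rfloor,\qquad T_n=\min\{2^{n^2},\,t(h(k_n))-1\},$$
$$B_n=2^{n+k_n^6},\qquad\rho_n=\lfloor h(n)/2\rfloor.$$
Then $k_n\ge n$, $T_n=2^{\omega(n)}$ and $B_{n+1}\ge2B_n$. For $n_0\le n\le k+1$, put
$$R_{k,n}=2^{10k^2(k+1-n)}.$$
Note that $R_{k,k+1}=1$. For $n_0\le n\le k$ we have
$$\sum_{j=n_0}^{k+1}R_{k,j}\le2^{10k^3},\qquad\sum_{j=n+1}^{k+1}R_{k,j}\le2\cdot2^{-10k^2}R_{k,n}.\tag{3}$$

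**Jobs.** Enumerate the uniform families of quantum oracle circuits. An *$n$-job* is a pair $u=(i,x)$ with $i\in[n]$ and $x\in\{0,1\}^n$. It runs the $i$-th family on $x$ if that circuit has size at most $T_n$, and outputs 0 otherwise. For the set of all $n$-jobs, the bound of Lemma 2.3 is at most
$$4^{n^2}\sqrt{\mathbb E_\pi|q-q'|}.\tag{4}$$

**Requests.** A *request* is a string $z$ that encodes $1^s$ for some $s\ge h(n_0)$, a point $x$ of at most $s$ bits, a sequence of labelled examples of length $|x|$, and enough padding that $|z|\ge t(s)$. Its *level* is the $k$ with $h(k)\le s<h(k+1)$. Since $T_n<t(h(k_n))$, the $n$-jobs can only query requests of level less than $k_n$. We set $q=0$ on strings that are not requests.

Let $z$ have level $k$, and let $\tau$ be an oracle defined on the strings of length less than $h(k+1)$. We say that $\tau$ *covers* $z$ if some $\tau$-circuit of size at most $s$ agrees with the examples in $z$. Such a $\tau$ covers no strings other than requests of level $k$.

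For a list $L$ of these oracles, take the first member that covers $z$, and its first consistent circuit in a fixed ordering. Let $\mathrm{ans}_L(z)$ be the value of this circuit at $x$. If no member covers $z$, let $\mathrm{ans}_L(z)=0$.

**Scenarios.** We define sets $\mathcal S_j$ of *scenarios*, which will contain every possible restriction of $A$ to lengths less than $h(j+1)$. Let $\mathcal S_{n_0-1}$ contain only the zero oracle. For $j\ge n_0$ we proceed recursively.

- A *$j$-sketch* is a function on the requests of length at most $h(j)/8$. All of these have level less than $j$. On each level $k$, the function must be the average of $\mathrm{ans}_L$ over $8^j$ lists $L$, each with at most $2^{10k^3}$ members of $\mathcal S_k$.
- A *$j$-table* is a function $f\colon\{0,1\}^{h(j)-\rho_j}\to\{0,1\}$. It stores a 1 at the all-zero address, one bit for each $j$-job, and the binary digits of the values of a $j$-sketch. It is zero elsewhere. The addresses are fixed and efficiently computable, and the address of a job $(i,x)$ is $x$ followed by bits that do not depend on $x$.
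- A member of $\mathcal S_j$ extends a member of $\mathcal S_{j-1}$. On length $h(j)$ it equals $f_r$, for some $j$-table $f$ and some $r\in\{0,1\}^{\rho_j}$. On the other new lengths it is zero.

With $a_j=\log_2|\mathcal S_j|$, counting the choices gives
$$a_j\le a_{j-1}+\rho_j+j2^j+j\,8^j\,2^{10j^3}(a_{j-1}+1).$$
Hence $a_j+1\le2^{11j^3}(a_{j-1}+1)$, and so
$$\log_2|\mathcal S_j|\le2^{j^5}.\tag{5}$$

### 5.2 The construction

Set $\widetilde A_m=0$ unless $m=h(n)$ for some $n\ge n_0$. Stage $n$ will fix $\widetilde A_{h(n)}$, and $A$ is the restriction of $\widetilde A$ to the Boolean points.

Each level $k$ has a random list of members of $\mathcal S_k$. It is initially empty, and grows by appending independent random segments. At any time, the *current* $q$ is given on the requests of level $k$ by
$$q(z)=\mathbb E_L[\mathrm{ans}_L(z)],$$
where $L$ is the list of level $k$. This list is final at the end of stage $k$.

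At the start of stage $n$, a *random completion* keeps the polynomials already fixed, and uses an independent uniform mask for each length $h(j)$ with $j\ge n$ and each prime. Let $K_{n_0-1}=1$ and $K_n=K_{n-1}B_n^{10}$. We maintain a system of constraints, initially empty, with the following property.

> **Invariant.** At the start of stage $n$, a random completion satisfies the system with probability at least $2^{-K_{n-1}}$.

Stage $n$ has four steps.

**Step 1: decoys for one completion.** Fix any completion. Given distributions $\sigma_k$ on $\mathcal S_k$ for $n\le k<k_n$, tentatively append $R_{k,n}$ independent samples from $\sigma_k$ to the list of level $k$. The resulting $q$ depends continuously on $\sigma$, and so does the query distribution $\pi$ of the $n$-jobs. Take the $\sigma$ given by Lemma 4.1. As there, $\mu_k(z)$ denotes the probability that the new segment of level $k$ fails to cover $z$.

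We next shorten the description of the segments. Put $\eta=2^{-30k_n^3}$ and $J=2^{61k_n^3}$. For a request $z$ of level $k$, both $q(z)$ and $\mu_k(z)$ are expectations of $[0,1]$-valued functions of the new segment. There are fewer than $2^{T_n+1}$ requests of length at most $T_n$. By Lemma 2.1, we can replace each segment by a uniform choice among $J$ fixed lists of length $R_{k,n}$, while changing $q$ and $\mu_k$ by at most $\eta$ on all these requests.

By (4), this moves $\pi$ by at most $4^{n^2}\sqrt\eta$. Since $4^{n^2}\sqrt\eta+\eta\le2^{-10k_n^3}\le1/R_{k,n}$, the new $\pi$ and $\mu_k$ satisfy
$$\mathbb E_{z\sim\pi}\big[\mu_k(z)\,\mathbf 1[\tau\text{ covers }z]\big]\le\frac2{R_{k,n}}\qquad(n\le k<k_n,\ \tau\in\mathcal S_k).\tag{6}$$
Let $q_n$ be the function $q$ given by these segments. For each $n$-job $u$, let $v_u$ be a most likely output under $q_n$. Then
$$\Pr[\text{job }u\text{ outputs }1-v_u]\le1/2.\tag{7}$$

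**Step 2: one choice for many completions.** By (5), the segments and the bits $v_u$ are described by at most
$$k_n\cdot J\cdot2^{10k_n^3}\cdot2^{k_n^5}+n2^n\le B_n$$
bits. Once they are specified, (6) and (7) are constraints on the algebraic oracle. Their experiments have $q_n$ hardwired, so later changes to $q$ do not affect them.

By Step 1, every completion satisfies these constraints for at least one choice. So for some choice, they hold together with the old system with probability at least
$$2^{-K_{n-1}-B_n}\ge2^{-K},\qquad\text{where }K=K_{n-1}B_n^2.$$
Fix this choice, append its segments permanently, and add its constraints to the system. Each stage $j$ contributes $j2^j+1$ experiments, because all the constraints (6) share one experiment. With (5), this shows that we now have a $B_n$-system.

**Step 3: planting.** The levels below $n$ are final. By (3) and Lemma 2.1, and since $h(n)\le2^n$, some $n$-sketch is within $2^{-n}$ of $q$ on its whole domain. Let $f$ be the $n$-table that stores this sketch and the bits $v_u$. We have
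$$K^3B_n^{20}\le B_n^{30n}\le2^{60k_n^7}\le2^{\rho_n}.$$
So Lemma 4.4 applies, with $Y_0$ given by the fixed polynomials and $I$ the set of unfixed lengths up to $B_n$. Let $r_n$ be the prefix that it gives.

Raise every threshold in the system by $1/B_n$. After $f_{r_n}$ is added at length $h(n)$, a random completion satisfies the system with probability at least $2^{-KB_n^8}=2^{-K_n}$. By averaging, we can fix the masks at length $h(n)$, for all primes $p\le2^{B_n}$, without decreasing this probability.

Over every $\mathbb F_p$, and over $\mathbb Z$, the masks have the same basis. It consists of the products that take one factor from each set $\{x_i,\,1-x_i,\,x_i(1-x_i)\}$, with at least one factor of the third kind. By the Chinese remainder theorem, the fixed masks are therefore reductions of a single integer mask $X^*$. Set $\widetilde A_{h(n)}=f_{r_n}+X^*$. This establishes the invariant for stage $n+1$.

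**Step 4: closing level $n$.** The restriction of $A$ to lengths less than $h(n+1)$ is now known, and it belongs to $\mathcal S_n$. Append it to the list of level $n$.

This completes the construction. From now on, $q$ denotes the final function.

### 5.3 Proof of Theorem 1

**Item 1.** We may assume that $s\ge h(n_0)$. Let $k$ satisfy $h(k)\le s<h(k+1)$. The learner draws $s^6$ examples. Its hypothesis, on input $x$, forms the request $z$ from $s$, $x$ and the examples, applies $Q$ to $|z\rangle|0\rangle$, and measures the last qubit. This takes time $\mathrm{poly}(t(s))$.

Fix an outcome $L$ of the list of level $k$. By (3), it has at most $2^{10k^3}\le2^s$ members. So the size-$s$ circuits with an oracle from $L$ compute at most $e^{s^2}$ functions. The target is among them, by Step 4. Thus $x\mapsto\mathrm{ans}_L(z)$ is a consistent member of this class, and by Lemma 2.2 its expected error is at most $s^{-2}$.

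The error of the hypothesis is the average over $L$ of the error of this function. By Markov's inequality, it is at most $1/s$ with probability at least $1-1/s$.

**Item 2.** Fix $n\ge n_0$. The constraints made at stage $n$ involve only finitely many lengths, so from some stage on they do not depend on the completion. By the invariant they hold with positive probability, and hence they hold. Their thresholds have been raised by at most $\sum_{j\ge n}1/B_j\le2/B_n$.

Consider, then, the $n$-jobs run with the final $\widetilde A$ and with $q_n$, and let $\pi$ be their query distribution. Inequality (6) holds with $3/R_{k,n}$ on the right, and (7) holds with $1/2+2/B_n$ on the right.

It remains to replace $q_n$ by $q$. On strings of length at most $T_n$, they differ only at levels $n\le k<k_n$. At such a level, the entries appended after Step 2 of stage $n$ can change $\mathrm{ans}_L(z)$ only if one of them covers $z$ and the segment from that step does not. By independence,
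$$|q(z)-q_n(z)|\le\mu_k(z)\cdot\mathbb E\Big[\sum_{\tau\text{ appended later}}\mathbf 1[\tau\text{ covers }z]\Big].$$
Inequality (6) applies to every $\tau\in\mathcal S_k$, and (3) bounds the number of later entries. Therefore
$$\mathbb E_\pi|q-q_n|\le\sum_{k\ge n}\frac3{R_{k,n}}\cdot2\cdot2^{-10k^2}R_{k,n}\le2^{-9n^2}.$$
By (4), each $n$-job $u$ outputs $1-v_u$ in the final world with probability at most
$$1/2+2/B_n+2^{-2n^2}<2/3.$$

Now take a promise problem decided by the $i$-th family in size $2^{O(n)}$. For all large $n$, we have $i\le n$ and the size is at most $T_n$. If $x\in\{0,1\}^n$ satisfies the promise, the correct answer is output with probability at least $2/3$, so it equals $v_{(i,x)}$. This bit is the value of $A$ at $r_n$ followed by the address of $(i,x)$. It is computed from $x$ by a single $A$-gate with $h(n)$ input wires.

**Item 3.** Let $\mathsf{Key}$ consist of the pairs $(1^{h(j)},i)$ with $j\ge n_0$ such that the $i$-th bit of $r_j$ is 1. The string $r_j$ is the unique $r$ with $A(r0^{h(j)-\rho_j})=1$, so $\mathsf{Key}\in\mathsf{UP}^A\cap\mathsf{coUP}^A$.

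Given $\ell$, take the least $j\ge n_0$ with $h(j)\ge8\ell$. Then $h(j)=O(\ell^2)$ and $2^{-j}\le1/\ell$. We obtain $r_j$ from $\mathsf{Key}$, and read the approximation to $q(z)$ from the sketch stored at length $h(j)$.

By Lemma 2.3, inverse-polynomial accuracy suffices to simulate the $Q$-gates of a polynomial-size circuit. Hence
$$\mathsf{BQP}^{A,Q}\subseteq\mathsf{BQP}^{A,\mathsf{Key}}\subseteq\mathsf{PP}^{A,\mathsf{Key}}=\mathsf{PP}^A.$$
The last two steps use the relativizing facts $\mathsf{BQP}\subseteq\mathsf{PP}$ [ADH97] and $\mathsf{PP}^{\mathsf{UP}}=\mathsf{PP}$ [KSTT92]. ∎

## A On slower learners and classical oracles

When $t(h(n))=2^{\omega(n)}$, the machines of length $n$ have no time to learn a circuit that can read their own table. Decoys are then unnecessary, and the learner's answers can be stored in $A$.

*Proof of Theorem 3.* Use the notation of Section 5, but with $T_n=\min\{2^{n^2},\,t(h(n))-1\}$ and with jobs that have no $Q$-gates. Call the lengths $h(n)$, for $n\ge n_0$, *reserved*.

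For a request $z$ of unreserved length, let $A(z)$ be the value at $x$ of the first $A$-circuit of size at most $s$ that agrees with the examples, or 0 if there is none. Since $s<|z|$, this is a valid recursion on length. Set $A=0$ on the remaining strings of unreserved length, and use the multilinear extension at these lengths.

A request of length less than $t(h(n))$ has $s<h(n)$. By induction on length, the polynomials at unreserved lengths below $t(h(n))$ are therefore determined by the tables planted before stage $n$. These are the only unreserved lengths that jobs of length at most $n$ can query, so they can be included in $Y_0$ at stage $n$.

Now run Steps 1–3 of Section 5.2 without lists or sketches, and with only the constraints (7). The invariant and the estimates are unchanged. In the final oracle, each $n$-job $u$ outputs $1-v_u$ with probability at most $1/2+2/B_n<2/3$. This gives circuits of size $h(n)$, as in Item 2 of Theorem 1.

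The learner draws $s^6$ examples, and outputs the circuit that queries $A$ on the request formed from $s$, its input and these examples. The request is padded to an unreserved length. Since $h$ is super-polynomial, this at most doubles its length. Lemma 2.2 and Markov's inequality give error at most $1/s$ with probability at least $1-1/s$. ∎
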